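\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Lap}{\mathrm{Lap}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{A Short Analysis of Differentially Private Partial Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A differentially private algorithm cannot publish a useful explicit solution to Set Cover. Li, Nguyen and Vullikanti showed that it can do so if only a fraction $\rho\in(0,1)$ of the $n$ elements has to be covered. Their main theorem states that, for $m=O(n)$ sets, a randomized greedy algorithm with a noisy stopping rule is $(2\epsilon,\delta)$-differentially private and has approximation ratio $O\big(\frac{\ln^2(m)\ln(1/\delta)}{\epsilon(1-\rho)}\big)$ with high probability.

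We give a simpler, self-contained proof of this theorem for the same algorithm. In the right exponential moment of the number of uncovered elements, the sampling weights of the algorithm cancel exactly. Jensen's inequality then reduces the analysis to the deterministic recurrence of the ordinary greedy algorithm, and one use of Markov's inequality finishes it. The argument also improves the ratio by a factor of $\ln m$.
\end{abstract}

\section{Introduction}

When the input to an optimization problem describes people, publishing a solution can disclose information about them. Differential privacy~\cite{DMNS06} limits this disclosure by requiring that the distribution of the output change little when one person's data is added or removed. Two inputs related in this way are called neighbors.

\begin{definition}
A randomized algorithm $M$ is $(\epsilon,\delta)$-differentially private if, for every ordered pair of neighbors $X,X'$ and every set $B$ of outputs,
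\[
\Pr[M(X)\in B]\le e^{\epsilon}\Pr[M(X')\in B]+\delta .
\]
\end{definition}

We study covering problems in which the $n$ elements are private and the names of the $m$ sets are public. Gupta, Ligett, McSherry, Roth and Talwar~\cite{GLMRT10} observed that a private algorithm which lists a full cover must list nearly all the sets. Li, Nguyen and Vullikanti~\cite{LNV23} avoided this obstacle by asking for a cover of only $\rho n$ elements. Their main result~\cite[Theorem~2.4]{LNV23} concerns Algorithm~\ref{alg:greedy} below. It states that, for $\epsilon\in(0,1)$, $\delta<1/e$ and $m=O(n)$, the algorithm is $(2\epsilon,\delta)$-differentially private and, with probability $1-O(1/m)$, is an $O\big(\frac{\ln^2(m)\ln(1/\delta)}{\epsilon(1-\rho)}\big)$-approximation.

Their proof splits the run at the random time when the best available set becomes small. Before that time, it combines a tail bound for the exponential mechanism, a union bound over rounds, and the analysis of approximate greedy. After that time, it bounds the wait for each newly covered element and takes a second union bound. We contribute the following.
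\begin{itemize}
\item We replace this analysis by one identity, equation~\eqref{eq:identity}, followed by the inequalities of Jensen and Markov (Lemma~\ref{lem:order}). The analysis of the greedy order needs no random time, no waiting times, no union bound and no utility theorem for the exponential mechanism.
\item The same calculation gives the better ratio $O\big(\frac{\ln(m)\ln(1/\delta)}{\epsilon(1-\rho)}\big)$, with the algorithm, the privacy parameters and the failure probability unchanged (Theorem~\ref{thm:main}). This is the case $m=O(n)$ of an explicit bound that needs no relation between $m$ and $n$.
\item We include a short direct proof of privacy, which~\cite{LNV23} obtains by citation. This part condenses known arguments. With it, the paper assumes no theorem about privacy or about greedy algorithms.
\end{itemize}

\subsection{Related Work}

The greedy algorithm for Set Cover is analyzed by noting that some set covers a $1/\OPT$ share of what remains to be covered; see Johnson~\cite{Joh74}, and Slav\'{\i}k~\cite{Sla97} for partial covers. Gupta et al.~\cite{GLMRT10} made the algorithm private by selecting each set with the exponential mechanism of McSherry and Talwar~\cite{MT07}. Their output is an order of the sets, which specifies a cover implicitly, and its expected ratio is $O(\ln n+\ln(m)\ln(1/\delta)/\epsilon)$. Later work on implicit solutions includes pure privacy by subsampling~\cite{GKKMS24}, a finer neighbor relation~\cite{DL24}, and fixed-parameter algorithms~\cite{KKM26}. Private linear programming gives explicit fractional covers that may violate some constraints~\cite{HRRU14}. The closest work to ours is~\cite{LNV23}, and we know of no other proof of its main theorem.

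Several ideas below are borrowed. The observation that many uncovered elements force progress, even when every set is small, is from~\cite{LNV23}. The likelihood ratio~\eqref{eq:ratio} and the tail bound that follows it are from~\cite{GLMRT10}; we phrase the tail bound with a supermartingale. The stopping rule is the AboveThreshold mechanism~\cite{DNRRV09,DR14}, and we use its standard accuracy and privacy arguments. Exponential moments are a classical source of tail bounds. What we add is the use of one at exactly the sampling parameter of the algorithm, where it obeys the greedy recurrence.

\subsection{Differential Privacy Background}

All logarithms are natural. The Laplace distribution $\Lap(b)$ has density $e^{-|y|/b}/(2b)$. Hence $\Pr[|\Lap(b)|\ge sb]=e^{-s}$ for $s\ge0$, and moving $y$ by $d$ changes the density by a factor of at most $e^{|d|/b}$. The privacy proof also uses the maximal inequality for supermartingales.

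\begin{theorem}[Ville~\cite{Vil39}]\label{thm:ville}
If $M_0=1,M_1,\ldots,M_m$ is a nonnegative supermartingale and $\delta>0$, then $\Pr[\max_j M_j\ge1/\delta]\le\delta$.
\end{theorem}

\section{Differentially Private Partial Set Cover}

We use the problem and the privacy model of~\cite{LNV23}.

\begin{definition}
An instance of Partial Set Cover consists of a universe $\mathcal U$ of $n$ elements, a family $\mathcal S=(S_1,\ldots,S_m)$ of sets with union $\mathcal U$, and a number $\rho\in(0,1)$. A subfamily is feasible if it covers at least $\rho n$ elements. The least size of a feasible subfamily is denoted by $\OPT$.
\end{definition}

Two instances are neighbors if one arises from the other by adding one element to the universe and to some of the sets. The numbers $m$ and $\rho$ are public, and an algorithm reports sets by their indices. An $\alpha$-approximation is a feasible subfamily of size at most $\alpha\cdot\OPT$. In statements about approximation we exclude trivial instances by assuming $m\ge2$ and $n\ge1$; in particular $\OPT\ge1$.

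\subsection{The Private Greedy Algorithm}

Algorithm~\ref{alg:greedy} first orders the sets at random, favoring those that cover many new elements. It then cuts the order by a noisy test of coverage. We take $k=m$ if no test passes, a case that~\cite{LNV23} leaves unspecified.

\begin{algorithm}[ht]
\caption{The algorithm of Li, Nguyen and Vullikanti~\cite{LNV23}}
\label{alg:greedy}
\begin{algorithmic}
\STATE \textbf{Input:} an instance $(\mathcal U,\mathcal S,\rho)$ and parameters $\epsilon\in(0,1)$, $\delta\in(0,1/e)$.
\STATE \textbf{let} $\eta\leftarrow\frac{\epsilon}{2\ln(e/\delta)}$.
\FOR{$i=1,\ldots,m$}
\STATE \textbf{let} the \emph{gain} $g_S$ of each unchosen set $S$ be its number of uncovered elements.
\STATE \textbf{draw} $\pi_i$ from the unchosen sets, with probability proportional to the \emph{weight} $e^{\eta g_S}$.
\STATE \textbf{let} $f_i\leftarrow|\pi_1\cup\cdots\cup\pi_i|$.
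\ENDFOR
\STATE \textbf{draw} $\nu_0\sim\Lap(2/\epsilon)$ and $\nu_1,\ldots,\nu_m\sim\Lap(4/\epsilon)$ independently.
\STATE Test $i$ \emph{passes} if $f_i+\nu_i\ge\rho n+\frac{12\ln m}{\epsilon}+\nu_0$.
\STATE \textbf{let} $k$ be the index of the first test that passes, or $m$ if there is none.
\STATE \textbf{Output:} $(\pi,k)$. The solution is $\pi_1,\ldots,\pi_k$.
\end{algorithmic}
\end{algorithm}

Write $w=(1-\rho)n$ for the number of elements that may stay uncovered, and put $K=(\ln m)/\eta$, so that $e^{\eta K}=m$. We will show that $t=t_1+t_2$ sets suffice, where
\[
t_1=\Big\lceil\OPT\cdot\ln\frac{m}{1-\rho}\Big\rceil,
\qquad
t_2=2+\Big\lceil\OPT\cdot\frac{16Km}{w}\Big\rceil .
\]

\begin{lemma}\label{lem:order}
If $t\le m$, then $f_t\ge\rho n+\frac{24\ln m}{\epsilon}$ with probability at least $1-\frac1m$.
\end{lemma}

\begin{proof}
Let $r_i$ be the number of elements uncovered after $i$ rounds. Define real numbers $x_i$ by
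\[
e^{\eta x_i}=\E\,e^{\eta r_i},
\]
so that $x_0=n$. Fix $i<m$ and condition on $\pi_1,\ldots,\pi_i$. Let $A$ be the average weight of the $m-i$ unchosen sets. Choosing $S$ gives $r_{i+1}=r_i-g_S$, so the weights cancel:
\begin{equation}\label{eq:identity}
\E\big[e^{\eta r_{i+1}}\mid\pi_1,\ldots,\pi_i\big]
=\sum_S\frac{e^{\eta g_S}}{(m-i)A}\,e^{\eta(r_i-g_S)}
=\frac{e^{\eta r_i}}{A}.
\end{equation}

We bound $A$ in two ways. An optimal solution covers at least $r_i-w$ of the uncovered elements, so some gain is at least $(r_i-w)/\OPT$. That term alone gives $A\ge e^{\eta(r_i-w)/\OPT}/m$. Also, every uncovered element lies in an unchosen set, so the average gain is at least $r_i/m$, and convexity gives $A\ge e^{\eta r_i/m}$. Thus $A\ge e^{\eta a(r_i-z)}$ for each of the two pairs
\[
(a,z)=\Big(\frac1{\OPT},\ w+K\cdot\OPT\Big)
\qquad\text{and}\qquad
(a,z)=\Big(\frac1m,\ 0\Big).
\]
Insert this in~\eqref{eq:identity}, take expectations, and apply Jensen's inequality to the concave function $y\mapsto y^{1-a}$:
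\[
e^{\eta(x_{i+1}-z)}\le\E\,e^{\eta(1-a)(r_i-z)}\le e^{\eta(1-a)(x_i-z)} .
\]
For both pairs and all $i<m$, we therefore have the deterministic recurrence
\begin{equation}\label{eq:recurrence}
x_{i+1}-z\le(1-a)(x_i-z).
\end{equation}

Apply~\eqref{eq:recurrence} $t_1$ times with the first pair. Since $ne^{-t_1/\OPT}\le w/m$, we get $x_{t_1}\le w+K\cdot\OPT+w/m$. Then apply it $t_2$ times with the second pair. Since $t_2\le m$, we have $(1-\frac1m)^{t_2}\le e^{-t_2/m}\le1-\frac{t_2}{2m}$, and so
\[
x_t\le\Big(1-\frac{t_2}{2m}\Big)\Big(w+K\cdot\OPT+\frac wm\Big)
\le w+K\cdot\OPT+\frac wm-\frac{wt_2}{2m}
\le w-7K .
\]
By Markov's inequality, $\Pr[r_t>w-6K]\le e^{\eta(x_t-w+6K)}\le1/m$. Outside this event $f_t=n-r_t\ge\rho n+6K$, and $6K\ge24\ln(m)/\epsilon$ because $\eta\le\epsilon/4$.
\end{proof}

\begin{lemma}\label{lem:test}
With probability at least $1-\frac2m$, every test $i$ with $f_i<\rho n$ fails and every test $i$ with $f_i\ge\rho n+\frac{24\ln m}{\epsilon}$ passes.
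\end{lemma}

\begin{proof}
Both conclusions hold if $|\nu_0|<4\ln(m)/\epsilon$ and $|\nu_i|<8\ln(m)/\epsilon$ for $1\le i\le m$. Each of these $m+1$ conditions fails with probability $1/m^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$ and $\delta\in(0,1/e)$.
\begin{itemize}
\item Algorithm~\ref{alg:greedy} is $(2\epsilon,\delta)$-differentially private.
\item With probability at least $1-\frac3m$, its solution is an $\alpha$-approximation, where
\[
\alpha=4+\ln\frac{m}{1-\rho}+\frac{32m}{n}\cdot\frac{\ln(m)\ln(e/\delta)}{\epsilon(1-\rho)} .
\]
In particular, $\alpha=O\big(\frac{\ln(m)\ln(1/\delta)}{\epsilon(1-\rho)}\big)$ when $m=O(n)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Privacy of the order.} Let $P$ be the law of the output on an instance with $n$ elements, and let $Q$ be the law after an element $v$ is added. Call a set \emph{marked} if it receives $v$. For a fixed order $\pi$, let $Z_i$ and $Z_i'$ be the total weights in round $i$ on the two instances. The gains of the chosen sets add up to the size of the universe, so
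\[
P(\pi)=\frac{e^{\eta n}}{\prod_iZ_i},\qquad Q(\pi)=\frac{e^{\eta(n+1)}}{\prod_iZ'_i}.
\]
Let $p_i$ be the probability under $P$, given $\pi_1,\ldots,\pi_{i-1}$, that round $i$ is the first to choose a marked set. The element $v$ multiplies the weight of each marked set by $e^\eta$ while it is uncovered. Afterwards it has no effect, and $p_i=0$. Hence $Z_i'/Z_i=1+(e^\eta-1)p_i$ for every $i$. This lies between $1$ and $e^{2\eta p_i}$ because $\eta\le1$, and therefore
\begin{equation}\label{eq:ratio}
e^{-\eta}\le\frac{P(\pi)}{Q(\pi)}\le\exp\Big(2\eta\sum_ip_i\Big).
\end{equation}
Let $M_j=e^{p_1+\cdots+p_j}$ if none of $\pi_1,\ldots,\pi_j$ is marked, and $M_j=0$ otherwise. This is a supermartingale under $P$, since $(1-p_j)e^{p_j}\le1$. By Theorem~\ref{thm:ville}, outside a set of orders of $P$-probability at most $\delta$, all $M_j$ are below $1/\delta$. In that case, if $\pi_\tau$ is the first marked set,
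\[
\sum_ip_i=\ln M_{\tau-1}+p_\tau\le\ln(e/\delta)=\frac{\epsilon}{2\eta}.
\]
So $P(\pi)\le e^\epsilon Q(\pi)$ outside the exceptional set, while $Q(\pi)\le e^\epsilon P(\pi)$ for all $\pi$.

\emph{Privacy of the cut.} Fix $\pi$ and $k$. Each quantity $f_i-\rho|\mathcal U|$ changes by at most $1$ between the two instances. Take a noise vector that yields $k$ on either instance, and add $1$ to $\nu_0$ and $2$ to $\nu_k$. On the other instance, the tests before $k$ then fail, and test $k$ passes if it passed originally. The shifted vector thus yields $k$ there. The shift changes the density by a factor of at most $e^{\epsilon/2}e^{\epsilon/2}$, so $P(k\mid\pi)$ and $Q(k\mid\pi)$ are within a factor $e^\epsilon$ of each other. Multiplying by the bounds for $\pi$ and summing over any set $B$ of outputs gives $P(B)\le e^{2\epsilon}Q(B)+\delta$ and $Q(B)\le e^{2\epsilon}P(B)$.

\emph{Utility.} With probability at least $1-3/m$, the conclusion of Lemma~\ref{lem:test} holds, and so does that of Lemma~\ref{lem:order} if $t\le m$. The solution is then feasible, because either test $k$ passed or all sets were taken. Moreover $k\le t$, because either test $t$ passes or $t>m$. Finally $t\le\alpha\cdot\OPT$ by the definitions of $t_1$ and $t_2$. The asymptotic form follows from $\ln\frac{1}{1-\rho}\le\frac1{1-\rho}$ and $2\le\ln(e/\delta)\le2\ln(1/\delta)$.
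\end{proof}

\begin{remark}
The proof bypasses two steps of~\cite[Lemma~2.2]{LNV23} that need further argument. First, the early rounds are charged $\OPT\cdot\ln n$ sets there. The stated ratio does not absorb this term when $n$ is very large compared with $m$, which $m=O(n)$ permits. Here the term is $\OPT\cdot\ln\frac{m}{1-\rho}$. Second, the number of uncovered elements is bounded there by $\OPT$ times the largest gain. For the partial optimum, this bounds only $r_i-w$, which is what we use.
\end{remark}

\section{Discussion}

The exponential moment in Lemma~\ref{lem:order} lets us treat the private greedy algorithm as a deterministic one. In each round, $x_i$ falls by at least $(x_i-w)/\OPT-K$, which is the usual greedy progress less a fixed cost of privacy. It also falls by at least $x_i/m$, which is the progress guaranteed on average by a uniformly random set. The first bound brings $x_i$ close to the target $w$. The second carries it past the target, and this is where $\rho<1$ is needed. We leave two questions.
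\begin{itemize}
\item The ratio in Theorem~\ref{thm:main} grows linearly with $m/((1-\rho)n)$. What is the best dependence on this quantity for a private algorithm with explicit output?
\item Subsampling removes the factor $\ln(1/\delta)$ for implicit Set Cover~\cite{GKKMS24}. Does a subsampled version of Algorithm~\ref{alg:greedy} have an equally short analysis under pure differential privacy?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{DL24}
L.~Dhulipala and G.~Z. Li.
Fine-grained privacy guarantees for coverage problems.
arXiv:2403.03337, 2024.

\bibitem{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem{DNRRV09}
C.~Dwork, M.~Naor, O.~Reingold, G.~N. Rothblum, and S.~Vadhan.
On the complexity of differentially private data release: efficient algorithms and hardness results.
In \emph{STOC}, 2009.

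\bibitem{DR14}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407, 2014.

\bibitem{GKKMS24}
B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, and A.~Sealfon.
Individualized privacy accounting via subsampling with applications in combinatorial optimization.
In \emph{ICML}, 2024. arXiv:2405.18534.

\bibitem{GLMRT10}
A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, and K.~Talwar.
Differentially private combinatorial optimization.
In \emph{SODA}, 2010. arXiv:0903.4510.

\bibitem{HRRU14}
J.~Hsu, A.~Roth, T.~Roughgarden, and J.~Ullman.
Privately solving linear programs.
In \emph{ICALP}, 2014. arXiv:1402.3631.

\bibitem{Joh74}
D.~S. Johnson.
Approximation algorithms for combinatorial problems.
\emph{Journal of Computer and System Sciences}, 9(3):256--278, 1974.

\bibitem{KKM26}
P.~Kamath, R.~Kumar, and P.~Manurangsi.
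Differential privacy meets fixed parameter tractability: algorithms and lower bounds.
arXiv:2609.12508, 2026.

\bibitem{LNV23}
G.~Z. Li, D.~Nguyen, and A.~Vullikanti.
Differentially private partial set cover with applications to facility location.
In \emph{IJCAI}, pages 4803--4811, 2023. arXiv:2207.10240.

\bibitem{MT07}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{FOCS}, 2007.

\bibitem{Sla97}
P.~Slav\'{\i}k.
Improved performance of the greedy algorithm for partial cover.
\emph{Information Processing Letters}, 64(5):251--254, 1997.

\bibitem{Vil39}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.

\end{thebibliography}

\end{document}
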